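# HOW MANY FACTORS DOES FACTOR LEARNING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factor learning portfolio optimization (FaLPO) borrows a policy form from the Kim–Omberg model: the position is an affine function of learned factors, with time-dependent coefficients. We ask how many factors this form needs when the market does not follow that model. For power and exponential utility, the worst-case answer is bounded independently of the number of observed features. In a diffusion market with Sharpe ratio at most $\Theta$ and horizon $T$, order $\Theta^2T/\sqrt\varepsilon$ factors per asset suffice for certainty-equivalent loss $\varepsilon$, and this is sharp. If the features are reversible up to a bounded drift and satisfy a gradient bound, the sharp order falls to $\log^2(1/\varepsilon)$. In two subclasses we identify the leading constant, which is $1/(4\pi^2)$. The upper bounds cover incomplete markets and amount to approximate fund separation theorems at a finite horizon.

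## 1 INTRODUCTION

When investment opportunities vary, the optimal portfolio depends on both the state of the market and the time remaining. In the model of Kim & Omberg (1996) these two dependencies separate. FaLPO [FaLPO] keeps the separated form and replaces the model's factor by a learned representation $\phi$ of observed features $Y_t$. Its position is

$$k_1(t)\,\phi(Y_t)+k_2(t).\tag{1}$$

The guarantees in [FaLPO] assume that the chosen form contains the optimal policy. The method is also applied to stock data, where nothing ensures this. Since $\phi$ is unrestricted, the only real constraint in (1) is the dimension of $\phi$. *How large must that dimension be for (1) to be nearly optimal in an arbitrary market?*

There are three obstacles. First, expanding the policy in a fixed basis of functions of $Y$ can require exponentially many terms in the number of features. Second, the hedging demand solves a nonlinear equation and can vary on arbitrarily short time scales. Third, the loss is a nonlinear functional of the policy error, so singular value estimates alone do not determine it.

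We take the factors to be optimal positions at fixed horizons, or averages of them. The resulting worst-case counts are as follows, with $L=\log(1/\varepsilon)$.

| Markets | Factors per asset for loss $\varepsilon\to0$ |
|---|---|
| All | of order $\Theta^2T/\sqrt\varepsilon$ |
| Nearly reversible | between $(1+o(1))\frac{L^2}{4\pi^2}$ and $(1+o(1))\frac{L^2}{\sqrt{54}\,\pi}$ |
| Nearly reversible, and either complete with exponential utility or flat of bounded dimension | $(1+o(1))\frac{L^2}{4\pi^2}$ |

Earlier static fund separation theorems treat particular models in the long-horizon limit. We know of no earlier dimension-free count at a finite horizon. Appendix A reviews related work and credits the tools we use.

## 2 BACKGROUND

We first set up the market and then recall its optimal policy.

### 2.1 PORTFOLIO OPTIMIZATION

**Market** There is a cash account with zero interest, and there are $d_S$ risky assets. With $B$ a $d_B$-dimensional Brownian motion,

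$$dY_t=b(Y_t)\,dt+a(Y_t)\,dB_t,\qquad \frac{dS^i_t}{S^i_t}=\mu^i(Y_t)\,dt+\sum_j\sigma^{ij}(Y_t)\,dB^j_t,\qquad Y_0\sim m.$$

The state space $E$ is a Euclidean space, a flat torus, or a finite disjoint union of these. Its components represent observed regimes. The coefficients $b,a$ are locally Lipschitz, $Y$ does not explode, $\mu,\sigma$ are continuous, and $\sigma$ has full row rank.

Let $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$, and let $\Pi$ be the orthogonal projection onto the range of $\sigma^\top$. The market is complete if $\Pi=\mathrm{Id}$.

**Objective** Let $\gamma>0$ be the risk aversion.

- For power utility ($\gamma\neq1$), the *position* $v_t\in\mathbb R^{d_S}$ lists fractions of wealth, and we set $q=1-1/\gamma$.
- For exponential utility, $v_t$ lists amounts of money, and we set $q=1$.

A policy is a predictable position whose *exposure* $u=\gamma\sigma^\top v$ is bounded. Its performance from $Y_0=y$ is

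$$J(u;y)=-\frac1q\log\mathbb E_y\,e^{-q\Gamma},\qquad \Gamma=\int_0^Tu\cdot(\theta\,dt+dB)-\frac{1-q}2\int_0^T|u|^2dt.$$

Thus $J$ is $\gamma$ times the certainty-equivalent log return (power utility) or gain (exponential utility).

### 2.2 THE OPTIMAL POLICY

Let $\mathcal L$ be the generator of $Y$, let $D=a^\top\nabla$, and let $\tau=T-t$. The Hamilton–Jacobi–Bellman equation is

$$\partial_\tau w=\mathcal Lw+H(z),\qquad z=Dw,\qquad w(0,\cdot)=0,\tag{2}$$

where

$$H(z)=f-q\,\theta\cdot z+z^\top Mz,\qquad f=\tfrac12|\theta|^2,\qquad M=-\tfrac q2(\mathrm{Id}-q\Pi).$$

**ASSUMPTION 2.1** We have $|\theta|\le\Theta$, and (2) has a solution $w\in C^{1,2}([0,2T]\times E)$ with $w$ and $z$ bounded.

Every market below satisfies this assumption. Its second part is a qualitative verification hypothesis: the sizes of those bounds never enter our results. We write $K=\Theta^2/2$.

The optimal exposure is $u^*(\tau,y)=\theta(y)-q\Pi(y)z(\tau,y)$ (Lemma B.1). Let $v^*$ be the corresponding position. The loss and regret of a policy are

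$$\ell(u;y)=w(T,y)-J(u;y),\qquad \operatorname{Reg}(u)=\int\ell(u;y)\,m(dy).$$

## 3 FACTOR POLICIES

### 3.1 CONSTANT-HORIZON FACTORS

An *$r$-factor policy* is a policy of the form (1) with measurable $k_1$, $k_2$ and $\phi:E\to\mathbb R^{rd_S}$. The Kim–Omberg policy uses one factor per asset. For a class of markets, let $r(\varepsilon)$ be the least $r$ such that every market in the class has an $r$-factor policy with regret at most $\varepsilon$.

Our main examples are

$$v(t,y)=\sum_{j=1}^rc_j(T-t)\,v^*(\tau_j,y).\tag{3}$$

The $j$th term is a fund whose manager always acts as if time $\tau_j$ remained. The investor moves between these funds on a schedule fixed in advance, without observing the features.

### 3.2 NEARLY REVERSIBLE MARKETS

**DEFINITION 3.1** Fix $\kappa\ge1$. A market is *nearly reversible* if $b=b_0+a\beta$, where $\beta$ is locally Lipschitz with $|\beta|\le\kappa$, and the semigroup $P_t$ of the diffusion with coefficients $(b_0,a)$ has two properties:

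1. It is symmetric on $L^2(m)$.
2. For bounded continuous $g$ and $0<t\le T$, the function $P_tg$ is $C^1$ and
$$|DP_tg|^2\le\kappa\,t^{-1}P_t(g^2).\tag{4}$$

Such a market is *flat* if $b_0=0$ and every component of $E$ is a torus on which $a$ is constant.

**Example** Take the reference dynamics $dY=-\nabla\Psi(Y)\,dt+dB$, with $m\propto e^{-2\Psi}$ and $\nabla^2\Psi\succeq-\rho\,\mathrm{Id}$ for some $\rho\geq0$. Then (4) is the reverse Poincaré inequality, and it holds with $\kappa=e^{2\rho T}$ (Bakry et al., 2014, Section 4.7). In particular, any number of independent Ornstein–Uhlenbeck features, with any speeds, satisfy it with $\kappa=1$. Further Brownian motions may drive the prices. Definition 3.1 places no condition on $\mu$ or $\sigma$.

## 4 THEORY

Throughout, $q$, $\Theta>0$, $T$ and $\kappa$ are fixed. All dimensions are unrestricted unless stated otherwise.

### 4.1 GENERAL MARKETS

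**THEOREM 4.1** In every market and for every integer $r\ge\Theta^2T$, some $r$-factor policy satisfies

$$\ell(u;y)\le\frac{q^2(1+|q|)}8\Big(\frac{\Theta^2T}r\Big)^2\qquad\text{for all }y\in E.$$

Conversely, for all sufficiently large $r$ there is a complete one-asset market in which every $r$-factor policy has regret at least $c_q(\Theta^2T/r)^2$. The constant $c_q>0$ depends only on $q$.

The upper bound needs no ellipticity, stationarity or bound on derivatives. At the one-month horizon used in [FaLPO], with exponential utility and an annual Sharpe ratio of at most one, it gives $\ell\le1/576$ with one factor per asset. The proof is in Appendices B and D.2.

### 4.2 NEARLY REVERSIBLE MARKETS

The hard markets in Theorem 4.1 have fast cycles in the Sharpe ratio. Near reversibility excludes these cycles but still allows arbitrarily many time scales.

**THEOREM 4.2** For the class of nearly reversible markets,

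$$\frac1{4\pi^2}\le\liminf_{\varepsilon\to0}\frac{r(\varepsilon)}{\log^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{r(\varepsilon)}{\log^2(1/\varepsilon)}\le\frac1{\sqrt{54}\,\pi}.$$

The limit exists and equals $1/(4\pi^2)$ for each of the following subclasses:

(i) complete markets, when the utility is exponential;

(ii) flat markets with $d_B\le d$, for any fixed $d\ge1$ and any $q$.

All the upper bounds are achieved by policies of the form (3).

In (i) and (ii), the worst-case regret with $r$ factors is therefore $\exp(-(2\pi+o(1))\sqrt r)$. The leading constants do not depend on the horizon, the Sharpe bound or the risk aversion.

The main difficulty is that the nonlinear equation (2) has no evident extension to complex time with dimension-free bounds. We expand its solution in a series instead. The $k$th term extends only to a sector of angle about $k^{-1/2}$, but it vanishes like $\tau^{k-1/2}$ at $\tau=0$. This trade-off lets one set of horizons interpolate all the terms. The proof is in Appendices C and D.3.

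## 5 EPILOGUE

**Conclusion** With learned factors, the Kim–Omberg form is approximately optimal far outside the Kim–Omberg model. The number of factors it needs is governed by the dynamics of the features and is bounded independently of their number.

**Limitations** The results show that good factors exist under continuous rebalancing. They do not bound the data needed to learn them. We assume a bounded Sharpe ratio and a classical solution of (2). The lower bounds use a regime that is drawn at time zero and then observed. Outside cases (i) and (ii), we do not determine the constant in Theorem 4.2; our bounds on it differ by a factor below $1.72$.

---

# APPENDIX

## A RELATED LITERATURE

**Fund separation** Merton (1973) uses one hedging fund per state variable, with weights that depend on both state and time. Guasoni & Robertson (2012) study time-homogeneous policies, which have $r=1$. Under additional conditions they bound the loss per unit time by $O(1/T)$.

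The closest financial results are the static separation theorems of Guasoni & Robertson (2015) and Park & Yeo (2022). In specific models, these separate risk aversion from the state and leave a horizon-dependent remainder that vanishes in the long run. We approximate the horizon-dependent part itself, over nonparametric classes of markets.

**Root-exponential approximation** Rates $e^{-c\sqrt r}$ go back to Newman (1964) and are standard for sinc methods (Stenger, 1993). Grubišić & Kressner (2014) and Opmeer (2015) prove such decay for Gramians of linear systems. In case (i), equation (2) is linear, and the order of our upper bound comes from the same mechanism. Our additions are the dimension-free treatment of the nonlinear equation, the matching lower bounds on utility loss, and Theorem 4.1.

**Borrowed tools**

- The measure changes and martingale estimates in Appendix B are standard in utility maximization (Hu et al., 2005; Guasoni & Robertson, 2012).
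- Lemma C.1 adapts the small-increment argument of Amann & Crandall (1978).
- Lemma C.3 is a version of sinc–Gauss interpolation (Schmeisser & Stenger, 2007).
- Lemma D.1 combines Fekete's maximal-volume choice of nodes with Newman's averaging argument.
- The examples use the transformation of Zariphopoulou (2001). The explicit market in Appendix D.3 is modeled on the linearity-generating processes of Gabaix (2009).

## B UPPER BOUND IN THEOREM 4.1

### B.1 DEFINITIONS

Functions of $(\tau,y)$ are evaluated at $(T-t,Y_t)$. For a policy $u$, put $\delta=u-u^*$ and $I=\int_0^T|\delta|^2dt$. Let $\mathbb Q^u$ be the Girsanov measure under which $B+q\int(u+z)\,dt$ is a Brownian motion. For $u=u^*$, denote this measure and this Brownian motion by $\mathbb Q^*$ and $B^*$. The corresponding expectations are $\mathbb E^u$ and $\mathbb E^*$. An expectation without a subscript $y$ has $Y_0\sim m$.

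### B.2 LEMMAS

**LEMMA B.1** Every policy satisfies

$$\ell(u;y)=\frac1q\log\mathbb E_y^u\,e^{qI/2}=\frac1q\log\mathbb E_y^*\exp\Big(-q\int_0^T\delta\cdot dB^*+\frac{q(1-q)}2I\Big).\tag{5}$$

Moreover, $\ell(u;y)\ge c_q\,\mathbb E^*_y[I\wedge1]$ for some $c_q>0$.

*Proof.* Since $\Pi u=u$, completing the square gives

$$u\cdot\theta-\tfrac{1-q}2|u|^2=H(z)+\tfrac q2|u+z|^2-\tfrac12|\delta|^2.$$

Itô's formula gives $\int_0^T H\,dt=w(T,y)+\int_0^T z\cdot dB$. Hence

$$\Gamma=w(T,y)+\int_0^T(u+z)\cdot dB+\frac q2\int_0^T|u+z|^2dt-\frac I2.$$

This proves the first equality. The second follows from $d\mathbb Q^u/d\mathbb Q^*=\exp(-q\int\delta\cdot dB^*-q^2I/2)$.

Put $X=I\wedge1$. The first equality gives $\ell\ge c_q\mathbb E^u_yX$. For $q>0$ this is Jensen's inequality, and for $q<0$ it follows from $e^{qX/2}\le1-(1-e^{q/2})X$.

Stop when $\int_0^t|\delta|^2$ reaches $1$, or at $T$. On the stopped $\sigma$-field, $X$ is measurable, and the relative entropy of $\mathbb Q^u$ with respect to $\mathbb Q^*$ is $q^2\mathbb E_y^uX/2$. Relative entropy dominates $\int(\sqrt{d\mathbb Q^u}-\sqrt{d\mathbb Q^*})^2$. Since $0\le X\le1$, the triangle inequality gives $(\mathbb E^*_yX)^{1/2}\le(1+|q|)(\mathbb E^u_yX)^{1/2}$. ∎

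**LEMMA B.2** We have $0\le\partial_\tau w\le K$. Further, let $\xi^s_t=z(T-t+s,Y_t)-z(T-t,Y_t)$ when $T-t+s\in[0,T]$, and let $\xi^s_t=0$ otherwise. Then

$$\mathbb E^*_y\Big[\int_t^T|\xi^s_{t'}|^2dt'\,\Big|\,\mathcal F_t\Big]\le K^2s^2.$$

*Proof.* Write $H(z)=f+c\cdot z$ with $c$ bounded. By Girsanov's theorem, $w(s,y)$ is an expectation of $\int_0^sf(Y_t)\,dt$, so it lies in $[0,Ks]$. Similarly, $w(\tau+s)-w(\tau)$ solves a linear equation with a bounded Girsanov drift and no source. It is therefore an average of values of $w(s,\cdot)$. This proves the first claim.

Let $\Delta_t=w(T-t+s,Y_t)-w(T-t,Y_t)$ on the interval where $T-t+s\in[0,T]$. Since $\nabla_zH=-q(u^*+z)$,

$$d\Delta_t=\xi^s_t\cdot dB^*_t-(\xi^s_t)^\top M\xi^s_t\,dt.$$

Since $q\le1$, the drift has the sign of $q$. After adding a constant, $\operatorname{sign}(q)\Delta$ is thus a submartingale with values in $[0,K|s|]$. Itô's formula for its square proves the second claim. ∎

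### B.3 PROOF

Split the horizons $[0,T]$ into $r$ intervals of length $h=T/r$. On each interval, replace $v^*(\tau,y)$ by its average over that interval. This is an $r$-factor policy. By Jensen's inequality,

$$|\delta_t|^2\le\frac{q^2}h\int_{-h}^h|\xi^s_t|^2ds.$$

Lemma B.2 then gives, for all $t$,

$$\mathbb E_y^*\Big[\int_t^T|\delta|^2\,\Big|\,\mathcal F_t\Big]\le A:=\tfrac23q^2K^2h^2.$$

If $q<0$, Jensen's inequality in the last expression of (5) gives $\ell\le(1-q)A/2$.

Suppose $0<q\le1$. Since $Kh\le1/2$, we have $x:=q(1+q)A\le1/3$. Iterated conditioning gives $\mathbb E^*_yI^n\le n!A^n$ (Khasminskii's lemma). Apply Cauchy–Schwarz in (5), splitting off the stochastic exponential of $-2q\int\delta\cdot dB^*$. This yields

$$\ell\le\frac1{2q}\log\mathbb E_y^*e^{q(1+q)I}\le-\frac{\log(1-x)}{2q}\le\frac34(1+q)A.$$

In both cases $\ell\le\frac12(1+|q|)q^2K^2h^2$, which is the stated bound. ∎

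## C UPPER BOUNDS IN THEOREM 4.2

### C.1 DEFINITIONS

Fix $\eta\in(0,1)$. Constants in this appendix depend only on $q,\Theta,T,\kappa,\eta$, and also on $d$ in case (ii). Let $\mathcal L_0=\mathcal L-\beta\cdot D$. Let $\mathbb P^0$ be the measure under which $Y$ has this generator and is stationary with law $m$. The norm $\|\cdot\|_p$ is that of $L^p(m)$, and $\|\cdot\|$ is the supremum norm.

Put $\vartheta_k=\pi/2$ in cases (i) and (ii). In general, put

$$\vartheta_k=\arccos(1-1/k)\ge\sqrt{2/k}.$$

We use the following theorem of Liskevich & Perelmuter (1995). *For $1<p<\infty$, a symmetric Markov semigroup extends to a holomorphic semigroup of contractions on $L^p$ in the sector $|\arg\zeta|<\arccos|1-2/p|$.*

### C.2 LEMMAS

**LEMMA C.1** We have $\|z(\tau)\|\le C$ for $\tau\le2T$.

*Proof.* Let $g\in C^2$, with $g$ and $\mathcal L_0g$ bounded. Then $g=P_tg-\int_0^tP_s\mathcal L_0g\,ds$, so (4) gives

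$$\|Dg\|\le\sqrt\kappa\,\big(t^{-1/2}\|g\|+2t^{1/2}\|\mathcal L_0g\|\big),\qquad 0<t\le T.$$

Take $g=w(\tau+s)-w(\tau)$ with $s\le T$, and put $n=1+\|z(\tau)\|+\|z(\tau+s)\|$. Lemma B.2 and (2) give $\|g\|\le Ks$ and $\|\mathcal L_0g\|\le Cn^2$. The choice $t=s/n^2$ yields

$$\|z(\tau+s)-z(\tau)\|\le C\sqrt s\,n.$$

Hence $\|z(\tau+s)\|\le3\|z(\tau)\|+1$ whenever $C\sqrt s\le1/2$. Iterate from $z(0)=0$. ∎

**LEMMA C.2** There is a constant $h\in(0,T]$ such that, for every $\tau_0\in[0,T]$,

$$z(\tau_0+s)-z(\tau_0)=\sum_{k\ge1}z_k(s)\quad\text{in }L^2(m),\qquad 0<s<h.$$

Here $z_k$ is an $L^2(m)$-valued holomorphic function on

$$\Sigma_k=\{0<|\zeta|<h,\ |\arg\zeta|<(1-\eta)\vartheta_k\},$$

and it satisfies $\|z_k(\zeta)\|_2\le C\,2^{-k}(|\zeta|/h)^{k-1/2}$.

*Proof. Step 1: linear estimate.* By (4), $G_t=DP_t$ has norm at most $\sqrt{\kappa/t}$ on $L^p$ for $2\le p\le\infty$. The formula $G_\zeta=G_tP_{\zeta-t}$ does not depend on the choice of small $t>0$, and it extends $G$ holomorphically.

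First take the general angles $\vartheta_k$. If $\zeta\in\Sigma_k$, then $\zeta-\eta|\zeta|$ lies in the sector of angle $\vartheta_k$, because $\sin(\eta\vartheta_k)\ge\eta\sin\vartheta_k$. The cited theorem gives

$$\|G_\zeta\|_{p\to p}\le C|\zeta|^{-1/2}\qquad(\zeta\in\Sigma_k,\ 2\le p\le2k),\tag{6}$$

with $C=\sqrt{\kappa/\eta}$, which is independent of $k$. In case (ii), (6) holds with $\vartheta_k=\pi/2$. This follows by taking the $L^1$ norm of the kernel in

$$G_\zeta g(y)=\int_{\mathbb R^{d_B}}g(y+ax)\,\frac x\zeta\,(2\pi\zeta)^{-d_B/2}e^{-|x|^2/(2\zeta)}dx.$$

Define $\mathcal Gg(\zeta)=\zeta\int_0^1G_{(1-x)\zeta}\,g(x\zeta)\,dx$. This operator preserves holomorphy on $\Sigma_k$. For $j\ge0$, it turns the bound $\|g(\zeta)\|_p\le A|\zeta|^j$ into $\|\mathcal Gg(\zeta)\|_p\le C_0A|\zeta|^{j+1/2}$.

*Step 2: restart at $\tau_0$.* Put $\tilde z(s)=z(\tau_0+s)-z(\tau_0)$. Apply Duhamel's formula to $w(\tau_0+s)-w(\tau_0)$ and differentiate using (4). The result is

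$$\tilde z=\mathcal G\big[\tilde f+\tilde\beta\cdot\tilde z+\tilde z^\top M\tilde z\big],\qquad\tilde f=\partial_\tau w(\tau_0),\quad\tilde\beta=\beta-q\theta+2Mz(\tau_0).\tag{7}$$

By Lemmas B.2 and C.1, $\tilde f$ and $\tilde\beta$ are bounded by constants. Choose $h$ so that $C_0\|\tilde\beta\|\sqrt h\le1/2$. Then the Neumann series $\mathcal R=\sum_{n\ge0}(\mathcal G\,\tilde\beta\,\cdot)^n\mathcal G$ obeys the same estimate as $\mathcal G$, with $2C_0$ in place of $C_0$.

*Step 3: expansion.* Set

$$z_1=\mathcal R\tilde f,\qquad z_j=\sum_{i=1}^{j-1}\mathcal R\big[z_i^\top Mz_{j-i}\big].$$

Fix $k$. For $j\le k$, estimate $z_j$ on $\Sigma_k$ in $L^{2k/j}$. All these exponents lie in $[2,2k]$, and Hölder's inequality maps $L^{2k/i}\times L^{2k/(j-i)}$ into $L^{2k/j}$. When fully expanded, $z_j$ has a Catalan number of terms, hence at most $4^j$. Each term contains $j$ copies of $\tilde f$, $j-1$ copies of $M$ and $2j-1$ copies of $\mathcal R$. Therefore

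$$\|z_j(\zeta)\|_{2k/j}\le C_1^j|\zeta|^{j-1/2},$$

with $C_1$ independent of $k$. Taking $j=k$ and $h\le1/(2C_1)$ gives the claimed bound.

For real $\zeta$, the same estimates hold in $L^\infty$. So the series converges to a bounded solution of (7). Bounded solutions are unique by the Gronwall inequality with kernel $s^{-1/2}$.

In case (i), $M=0$. Only $z_1$ is then nonzero, and its angle is $\arccos0=\pi/2$. ∎

Put $R=2/\sqrt\eta+4$ and $W=R/\eta$.

**LEMMA C.3** Let $U$ be an interval of length $W$, let $U^+$ be its open $R$-neighborhood, and let $N\ge2$. There are at most $(W+2R)N/\pi$ nodes $x_j\in U^+$, and real functions $c_j$ with $\sum_j|c_j|\le C\log N$ on $U$, with the following property. For every $\alpha\in(0,2]$ and every $L^2(m)$-valued holomorphic $F$ bounded by $A$ on $U^++\mathrm i(-\alpha,\alpha)$,

$$\Big\|F(x)-\sum_jc_j(x)F(x_j)\Big\|_2\le CAN\,e^{-(1-\eta)N\alpha},\qquad x\in U.$$

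The nodes and the functions $c_j$ do not depend on $\alpha$.

*Proof.* On each side of $U$, choose an odd multiple of $\pi/(2N)$ at distance between $R-4$ and $R-2$ from $U$. The nodes are the multiples of $\pi/N$ between these two points. Set

$$c_j(x)=\frac{\sin N(x-x_j)}{N(x-x_j)}\,e^{-\eta N(x-x_j)^2/2}.$$

Comparison with the harmonic series bounds $\sum|c_j|$. This also settles the case $N\alpha\le1$.

Otherwise, use the rectangle with vertical sides at the two chosen points and half-height increasing to $\alpha$. By the residue theorem, the error equals

$$\frac1{2\pi\mathrm i}\oint\frac{\sin Nx}{\sin N\xi}\;\frac{e^{-\eta N(\xi-x)^2/2}F(\xi)}{\xi-x}\,d\xi.$$

On the horizontal sides, $|\sin N\xi|\ge\sinh N\alpha$, $|\xi-x|\ge1/N$, and the Gaussian has modulus at most $e^{\eta N\alpha}$. On the vertical sides, $|\sin N\xi|=\cosh(N\operatorname{Im}\xi)$, and the Gaussian has modulus at most $e^{-2N+\eta N|\operatorname{Im}\xi|}$. These bounds give the claim. ∎

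### C.3 PROOF

Let $\Lambda$ be large. For $0<x\le\Lambda$, define

$$n(x)=\tfrac2\pi(\Lambda-x)\ \text{ in cases (i) and (ii)},\qquad n(x)=\sqrt{2\Lambda^3/(27x)}\ \text{ in general}.$$

Then $(\Lambda-kx)/\vartheta_k\le n(x)$ for every $k\ge1$. In the general case, this follows by maximizing $(\Lambda-kx)\sqrt{k/2}$ over real $k>0$.

**Short horizons** Write $\tau=he^{-R-x}$. For each integer $1\le i<\Lambda/W$, interpolate $z$ on $U_i=[iW,(i+1)W]$ by Lemma C.3, with

$$N_i=2+(1-\eta)^{-2}n(iW).$$

Call the result $\hat z$, and apply Lemma C.2 with $\tau_0=0$. On the rectangle over $U_i^+$ of half-height $(1-\eta)\vartheta_k$, the term $z_k$ is bounded by $C2^{-k}e^{-(k-1/2)iW}$. The horizons corresponding to $U_i$ form an interval of length at most $he^{-iW}$. On that interval, the $L^2(d\tau\,dm)$ norm of $z-\hat z$ is therefore at most

$$CN_i\sum_k2^{-k}\exp\big(-kiW-(1-\eta)^2N_i\vartheta_k\big)\le CN_ie^{-\Lambda}.$$

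Below the last interval we have $\tau\le he^{-\Lambda}$, and we set $\hat z=0$. Since $\|z(\tau)\|_2\le C\sqrt\tau$, the error there is at most $Ce^{-\Lambda}$.

**Remaining horizons** Cover the rest of $[0,T]$ by $O(1)$ translates of the interval of horizons corresponding to $U_1$. On the translate by $\tau_0$, interpolate $z(\tau_0+s)-z(\tau_0)$ in the same way and add back $z(\tau_0)$. Each translate uses $O(N_1)=O(\Lambda^{3/2})$ horizons and has error at most $CN_1e^{-\Lambda}$.

**Counting** The exposure $u=\theta-q\Pi\hat z$ has the form (3), because $\theta=u^*(0)$ and $q\Pi z(\tau_j)=u^*(0)-u^*(\tau_j)$. Since $n$ is decreasing, the number of horizons used is at most

$$\frac{1+2\eta}{\pi(1-\eta)^2}\int_0^\Lambda n(x)\,dx+O(\Lambda^{3/2}).\tag{8}$$

The integral equals $\Lambda^2/\pi$ in cases (i) and (ii), and $4\Lambda^2/\sqrt{54}$ in general.

**Regret** Summing the squared errors gives $\mathbb E^0I\le C\Lambda^4e^{-2\Lambda}$. Lemmas C.1 and C.3 give $\|\hat z\|\le C\log\Lambda$, so $I\le C\log^2\Lambda$. The first equality in (5) then implies

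$$\operatorname{Reg}(u)\le e^{C\log^2\Lambda}\,\mathbb E^uI.$$

The Girsanov drift from $\mathbb P^0$ to $\mathbb Q^u$ is $\beta-q(u+z)=O(\log\Lambda)$. The density thus has $L^p$ norm at most $e^{Cp\log^2\Lambda}$. Hölder's inequality with $p=\sqrt\Lambda$ gives

$$\operatorname{Reg}(u)\le e^{C\sqrt\Lambda\log^2\Lambda}\,(\mathbb E^0I)^{1-1/\sqrt\Lambda}\le e^{-2\Lambda+o(\Lambda)},$$

uniformly over the class. Take $\Lambda=\frac{1+\eta}2\log(1/\varepsilon)$ in (8). Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bounds. ∎

## D LOWER BOUNDS

### D.1 DEFINITIONS

Rescale time so that $T=1$. This multiplies the bounds on $\theta$ and $\beta$ by $\sqrt T$ and preserves (4).

Let $E$ consist of $n$ circles, and let $m$ be uniform on each with mass $1/n$. There is one Brownian motion and one asset, with $\sigma=1$ and $\mu=\theta=\sqrt{2f}$ for a smooth $f>0$. On circle $j$, let

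$$dY=(\omega_j+q\nu_j\theta(Y))\,dt+\nu_j\,dB.$$

With $\chi=q(1-q)$, equation (2) becomes

$$w_\tau=\tfrac12\nu_j^2w_{yy}+\omega_jw_y+f-\tfrac\chi2z^2,\qquad z=\nu_jw_y.\tag{9}$$

This equation is linear in $e^{-\chi w}$, or in $w$ if $\chi=0$. It therefore has a smooth solution.

Let $\mathbb P^0$ be the measure under which $B^0=B+q\int\theta\,dt$ is a Brownian motion. Under $\mathbb P^0$, $Y$ is stationary with law $m$. Also $B^*=B^0+\chi\int z\,dt$.

Given an $r$-factor policy, put $\hat z=(\theta-u)/q$, so that $\delta=q(z-\hat z)$. All the functions $\hat z(\cdot,y)$ lie in one space of dimension at most $r+2$, which contains the constants. Define

$$\mathcal D=\int_0^1\!\!\int_E\big(|z-\hat z|^2\wedge1\big)\,dm\,d\tau,\qquad X=I\wedge1.$$

Stationarity and Lemma B.1 give

$$\mathbb E^0X\ge(q^2\wedge1)\,\mathcal D,\qquad\operatorname{Reg}(u)\ge c_q\,\mathbb E^*X.\tag{10}$$

### D.2 PROOF OF THE LOWER BOUND IN THEOREM 4.1

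**The market** Take $n=4(r+2)$ circles of length $2\pi$, with

$$\nu_j=1,\qquad\omega_j=2\pi(n+j),\qquad f=\tfrac K3(2+\cos y).$$

Without its quadratic term, (9) would have a solution with derivative

$$\bar z=\rho_j\big[e^{-\tau/2}\cos(\omega_j\tau+y+\alpha_j)-\cos(y+\alpha_j)\big],\qquad\rho_je^{\mathrm i\alpha_j}=\frac{\mathrm iK/3}{\mathrm i\omega_j-1/2}.$$

Here $\rho_j$ is of order $K/n$. The difference $g=z-\bar z$ vanishes at $\tau=0$ and solves

$$g_\tau=\tfrac12g_{yy}+(\omega_j-\chi z)g_y-\chi\bar z_y(g+\bar z).$$

Since $|\bar z|,|\bar z_y|\le2\rho_j$, the maximum principle gives $|g|\le2\rho_j(e^{2|\chi|\rho_j}-1)=o(\rho_j)$ as $n\to\infty$.

**A matrix bound** Take any $s\in[0,1]$ and any point $y_j$ on each circle $j$. Let $\tau_i=(i+s)/(5n)$ for $0\le i<5n$. Let $Z$ and $\hat Z$ be the $5n\times n$ matrices of values of $z$ and $\hat z$ at $(\tau_i,y_j)$. We claim that, for large $n$ and an absolute constant $c>0$,

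$$\sum_{i,j}\big(|Z_{ij}-\hat Z_{ij}|^2\wedge1\big)\ge cK^2.\tag{11}$$

This is clear if more than $n/4$ entries differ by more than $1$. Otherwise, overwrite those entries of $\hat Z$ by the entries of $Z$. The new columns lie in a space of dimension at most $n/2$ that contains the constants. The left side of (11) is at least the new value of $\|Z-\hat Z\|_F^2$.

In both matrices, add $\rho_j\cos(y_j+\alpha_j)$ to column $j$, divide that column by $\rho_j$, and multiply row $i$ by $e^{\tau_i/2}$. Then $\hat Z$ becomes a matrix of rank at most $n/2$, and $Z$ becomes

$$\big[\cos(\omega_j\tau_i+y_j+\alpha_j)+o(1)\big]_{ij}.$$

The cosine columns are orthogonal with squared norm $5n/2$, since the frequencies $n+j$ are distinct and less than $5n/2$. By the Eckart–Young theorem, the two transformed matrices are at Frobenius distance at least $\sqrt5\,n/2-o(n)$. Undoing the scaling proves (11).

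**Regret** Averaging (11) over $s$ and the points $y_j$ gives $5n^2\mathcal D\ge cK^2$. By (10), $\mathbb E^0X\ge c_qK^2/n^2$.

The density $d\mathbb P^0/d\mathbb Q^*$ has variance at most $e^{\chi^2\sup|z|^2}-1\le C_qK^2/n^2$ under $\mathbb Q^*$. Since $X^2\le X$, Cauchy–Schwarz gives

$$\mathbb E^0X\le\mathbb E^*X+C_q\frac Kn(\mathbb E^*X)^{1/2}.$$

Hence $\mathbb E^*X\ge c_qK^2/n^2$, with a smaller constant. The second inequality in (10) completes the proof. ∎

### D.3 PROOF OF THE LOWER BOUND IN THEOREM 4.2

We first choose the time scales. Let $g_\lambda(\tau)=\lambda^{-1/2}e^{-\lambda\tau}$. In this subsection, norms and inner products are those of $L^2(0,\infty)$.

**LEMMA D.1** There are $\lambda_1,\dots,\lambda_n\ge n$ and $g^1,\dots,g^n\in L^2(0,\infty)$ such that

$$\langle g^i,g_{\lambda_j}\rangle=\mathbf 1_{i=j},\qquad\sup_{\lambda\ge n}|\langle g^i,g_\lambda\rangle|\le1,\qquad\|g^i\|\le\sqrt2\,n\,e^{\pi\sqrt n}.$$

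*Proof.* Choose $\lambda_j\ge n$ to maximize the volume spanned by the $g_{\lambda_j}$. The maximum is attained because $\|g_\lambda\|\to0$ as $\lambda\to\infty$. Let $g^i$ be the dual basis in their span. Replacing $g_{\lambda_i}$ by $g_\lambda$ multiplies the volume by at least $|\langle g^i,g_\lambda\rangle|$. This proves the second property.

The distance from $g_{\lambda_i}$ to the span of the other vectors is $1/\|g^i\|$. By maximality and the Cauchy determinant formula,

$$\frac1{\|g^i\|}=\max_{\lambda\ge n}\ \frac1{\sqrt2\,\lambda}\prod_{j\ne i}\Big|\frac{\lambda-\lambda_j}{\lambda+\lambda_j}\Big|.$$

Each factor in the product is at most one, and

$$\int_0^\infty\log\Big|\frac{\lambda-\lambda_j}{\lambda+\lambda_j}\Big|\,\frac{d\lambda}\lambda=-\frac{\pi^2}2.$$

Average the logarithm of the maximand over $\log\lambda\in[\log n,\log n+\pi\sqrt n]$. The average is at least $-\log(\sqrt2\,n)-\pi\sqrt n/2-\pi\sqrt n/2$. ∎

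**The market** Let $n=r+3$ be large. Take $\omega_j=0$ and $\nu_j=\sqrt{\lambda_j}$. Let $\psi_j$ solve

$$\psi''=-2\psi(1-\chi\psi),\qquad\psi(0)=0,\qquad\psi'(0)=\epsilon_j:=\frac1{n\lambda_j}.$$

Small solutions of this oscillator are periodic, and we give circle $j$ the length of one period. As $\epsilon_j\to0$, the period tends to $\pi\sqrt2$, and $\psi_j/\epsilon_j\to\sin(\sqrt2y)/\sqrt2$ locally in $C^1$. For large $n$, therefore, $|\psi_j|\le\epsilon_j$ everywhere, and $|\psi_j'|\ge\epsilon_j/2$ on at least half of the circle.

Set $f=2/n+\lambda_j\psi_j$, which lies in $[1/n,3/n]$. Then $\theta$ and $\beta=q\theta$ are $O(n^{-1/2})$. The reference process is Brownian motion on each circle, which satisfies (4) with $\kappa=1$. So the market is nearly reversible, complete and flat, with $d_B=1$.

**Its solution** Drop the index $j$. The function $V=1-\chi\psi(y)(1-e^{-\lambda\tau})$ satisfies $V_\tau=\frac\lambda2V_{yy}-\chi\lambda\psi V$. Hence (9) is solved by $w=2\tau/n-\chi^{-1}\log V$, read as a limit when $\chi=0$. Differentiating in $y$ gives

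$$z(\tau,y)=\frac{\sqrt\lambda\,\psi'}{1-\chi\psi}-\frac{\lambda\psi'}{(1-\chi\psi)^2}\,F(\tau),\tag{12}$$

where, with $s=\chi\psi/(1-\chi\psi)=O(n^{-2})$,

$$F(\tau)=\frac{g_\lambda(\tau)}{1+se^{-\lambda\tau}}=\sum_{k\ge1}(-s)^{k-1}\sqrt k\,g_{k\lambda}(\tau).\tag{13}$$

**A linear dependence** On each circle $j$, choose $y_j$ with $|\psi_j'(y_j)|\ge\epsilon_j/2$ and

$$\int_0^1\big(|z-\hat z|^2(\tau,y_j)\wedge1\big)\,d\tau\le2n\mathcal D.$$

Let $F_j$ be the function (13) at $y_j$. Define $\hat F_j$ by (12) with $\hat z$ in place of $z$. The coefficient of $F_j$ in (12) has modulus at least $1/(3n)$, so

$$\int_0^1\big(|F_j-\hat F_j|^2\wedge1\big)\,d\tau\le18n^3\mathcal D.$$

The $n$ functions $\hat F_j$ lie in a space of dimension at most $n-1$. Choose coefficients with $\sum_jc_j\hat F_j=0$ and $\max_j|c_j|=|c_i|=1$. Put $\Phi=\sum_jc_jF_j$, which equals $\sum_jc_j(F_j-\hat F_j)$ on $[0,1]$. By Cauchy–Schwarz, $\int_0^1(\Phi^2\wedge1)\,d\tau\le18n^5\mathcal D$. Also $|\Phi(\tau)|\le2\sqrt n\,e^{-n\tau}$. Therefore

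$$\|\Phi\|^2\le72n^6\mathcal D+2e^{-2n}.$$

On the other hand, Lemma D.1 and (13) give

$$|\langle g^i,\Phi\rangle|\ge1-n\sum_{k\ge2}\sqrt k\,(Cn^{-2})^{k-1}\ge\tfrac12,$$

so $\|\Phi\|^2\ge e^{-2\pi\sqrt n}/(8n^2)$. Comparing the two bounds yields $\mathcal D\ge c\,n^{-8}e^{-2\pi\sqrt n}$ for large $n$.

**Regret** Itô's formula and (9) give

$$\frac{d\mathbb Q^*}{d\mathbb P^0}=\exp\Big(\chi\Big[w(1,Y_0)-\int_0^1f(Y_t)\,dt\Big]\Big)\ge e^{-|\chi|K}.$$

By (10), every $r$-factor policy in this market satisfies

$$\operatorname{Reg}(u)\ge c\,(r+3)^{-8}\,e^{-2\pi\sqrt{r+3}}.$$

Hence $\liminf_{\varepsilon\to0}r(\varepsilon)/\log^2(1/\varepsilon)\ge1/(4\pi^2)$ for the full class and for both subclasses. ∎

## REFERENCES

[FaLPO] *Factor Learning Portfolio Optimization Informed by Continuous-Time Finance Models.*

H. Amann and M. Crandall. On some existence theorems for semi-linear elliptic equations. *Indiana Univ. Math. J.*, 1978.

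D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

X. Gabaix. Linearity-generating processes: a modelling tool yielding closed forms for asset prices. Working paper, 2009.

L. Grubišić and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems Control Lett.*, 2014.

P. Guasoni and S. Robertson. Portfolios and risk premia for the long run. *Ann. Appl. Probab.*, 2012.

P. Guasoni and S. Robertson. Static fund separation of long-term investments. *Math. Finance*, 2015.

Y. Hu, P. Imkeller and M. Müller. Utility maximization in incomplete markets. *Ann. Appl. Probab.*, 2005.

T. S. Kim and E. Omberg. Dynamic nonmyopic portfolio behavior. *Rev. Financ. Stud.*, 1996.

V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 1995.

R. Merton. An intertemporal capital asset pricing model. *Econometrica*, 1973.

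D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

M. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems. *European Control Conference*, 2015.

H. Park and H. Yeo. Dynamic and static fund separations and their stability for long-term optimal investments. arXiv:2212.00391, 2022.

G. Schmeisser and F. Stenger. Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.*, 2007.

F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions.* Springer, 1993.

T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance Stoch.*, 2001.
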